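# Push, Pop, Repeat: Tight Bounds on Copying with Feed-Forward Stacks

Claude

*Autonomous unpublished manuscript*

## Abstract

DeltaStack gives every DeltaNet head a stack, and it remains parallelizable because no stack's commands depend on its own output. We determine what this design costs on the copy task, in which a string of unknown length at most $n$ must be repeated right after a separator. Consider $L$ layers of $H$ *discrete* stacks (one-hot actions and sharp pointers), with polylogarithmic width and precision and with $L$ above an absolute constant. We prove that copying becomes possible exactly when $L^2H\log(H+1)$ reaches order $\log\log n$. The optimal total number of heads is therefore $\Theta(\sqrt{\log\log n})$. The lower bound is unconditional, and it shows that a constant number of discrete stacks needs polynomial width or precision. Fractional gates change the answer: constantly many single-head layers, with width and precision $O(\log n)$, copy every binary string of length at most $n$. In both constructions the weights depend on $n$.

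## 1. Introduction

Linear attention compresses its context into a state of fixed size. DeltaStack (Nguyen et al., 2026) relaxes this restriction by attaching a differentiable stack to each head. Its authors prove that one layer recognizes bounded-depth Dyck languages, and they report near-perfect accuracy on string reversal. Both tasks ask for symbols in last-in, first-out order. They list retrieval as a remaining weakness of the architecture.

**The Copying Gap.** The simplest retrieval task asks for the input in its original order. Copying separates Transformers from fixed-state models, which cannot store the string (Jelassi et al., 2024). That argument says nothing about DeltaStack, where one stack can hold the whole input. The difficulty is access. The separator may arrive at any moment, and the oldest letter is then needed first.

**The Challenge of Feed-Forward Stacks.** A classical machine solves this problem with a constant number of stacks, by moving old letters back and forth in the background (Hood & Melville, 1981). DeltaStack cannot do so while it reads the prompt. The actions and values of a layer are computed from the layer below, so a popped letter can only move to a later layer.

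**Our Approach.** We count how often a network can *replay* a block of its input. Discrete stacks allow about $(H+1)^L$ replays, however the block is encoded. New input keeps burying old input, and each replay can bring a block back to the top once. Balancing these effects gives matching bounds. A fractional pop only attenuates a slot, so a soft stack can replay its contents many times.

We prove three results. Write $E=L^2H\log(H+1)$.

- **Lower bound:** A discrete network of width $d$ and precision $b$ that copies up to length $n$ satisfies $\log n\le 2^{O(E)}\log(db\log n)$. The bound extends to random strings and to models that first generate scratch tokens (Theorem 4.4).

- **Matching construction:** For $L$ above an absolute constant, discrete networks of polylogarithmic width and logarithmic precision reach $\log n=2^{\Omega(E)}$ (Theorem 4.5).

- **Separation of soft and discrete stacks:** With constantly many layers and heads, softmax gates need only logarithmic width and precision (Theorem 4.7). Discrete gates need $db=n^{\Omega(1)}$.

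## 2. Related work

**Copying in Sequence Models.** Jelassi et al. (2024) show that a two-layer Transformer of dimension $O(\log n)$ copies random strings, whereas fixed-state models need $\Omega(n)$ bits. Our lower bound applies to models with unlimited memory. The parallelizable Neural Turing Machine of Faria & Candido Junior (2026) learns string duplication in experiments. It has separate read and write pointers, while a DeltaStack head has a single pointer.

**Queues from Stacks.** Constantly many stacks or tapes simulate a queue in real time when data may circulate among them (Fischer et al., 1972; Hood & Melville, 1981; Leong & Seiferas, 1981). Two tapes cannot simulate two heads on one tape in real time (Jiang et al., 1997). From this literature we borrow symbol packing, background reversal, and the use of incompressible strings to show that urgent data must lie near a head. Tarjan (1972) studies acyclic networks of stacks that sort indivisible items without deadlines. Our grouping of blocks by the digits of a counter follows Bentley & Saxe (1980), and our final counting step resembles their tradeoff between rebuilding cost and the number of structures. We know of no earlier tight bound for real-time copying by acyclic stacks.

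**Soft and Discrete Stacks.** Kaszás et al. (2026) show that uncertain actions limit retrieval from the superposition stack of Joulin & Mikolov (2015). For DeltaStack's moving pointer, we find a task on which deliberately fractional actions give an exponential saving.

## 3. Background

### 3.1. DeltaStack

A head computes $\mathbf q_t,\mathbf k_t,\mathbf v_t$ as affine functions of its layer's input. From the same input it computes action probabilities $\alpha_t$ by a softmax and a step size $\beta_t\in(0,2)$ by a scaled sigmoid. Starting from zero states, it updates

$$p_t=p_{t-1}+\alpha_t^{\rm push}-\alpha_t^{\rm pop},\qquad \mathbf p_t[h]\propto e^{-\gamma|h-p_t|}\quad(0\le h<s),$$

$$\mathbf J_t=\mathbf J_{t-1}(\mathbf I-\alpha_t^{\rm pop}\mathbf p_{t-1}\mathbf p_{t-1}^\top)(\mathbf I-\alpha_t^{\rm push}\mathbf p_t\mathbf p_t^\top)+\alpha_t^{\rm push}\mathbf v_t\mathbf p_t^\top,\qquad \mathbf r_t=\mathbf J_t\mathbf p_t,$$

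$$\mathbf S_t=\mathbf S_{t-1}(\mathbf I-\beta_t\mathbf k_t\mathbf k_t^\top)+\beta_t(\mathbf v_t-\mathbf r_{t-1})\mathbf k_t^\top,\qquad \mathbf o_t=\mathbf S_t\mathbf q_t .$$

Here $s$ is the stack size, and $\mathbf p_t$ sums to one. Each of the $L$ layers adds projections of its $H$ head outputs to the residual stream, then applies a residual ReLU MLP with one hidden layer. The *width* $d$ bounds the residual, head and hidden dimensions. The *precision* $b$ is the number of bits per activation or state entry.

A network is *idealized* if $\gamma=\infty$, so that $\mathbf p_t$ selects the nearest slot, and $\alpha_t,\beta_t$ may take boundary values. In our idealized constructions these gates are affine in the layer input.

An idealized network is **discrete** if every $\alpha_t$ is one-hot. Its pointers are exact integers, a push overwrites one slot, and a pop clears one slot. The Dyck construction of Nguyen et al. (2026, Appendix A) operates its stack in this way.

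### 3.2. The Copy Task

The prompt is $w\#$, with $w\in\{0,1\}^\nu$. Decoding is greedy, and each generated token becomes the next input. A network *copies* $w$ if its first $\nu$ generated tokens spell $w$. It copies $w$ *with delay $\Delta$* if it generates $w$ after at most $\Delta$ arbitrary scratch tokens. It *copies up to length $n$* if it copies every $w$ with $\nu\le n$.

Throughout, $n\ge4$ and $\log$ has base 2.

## 4. Methodology

Both constructions keep a constant fraction of the input ready for output. They differ in how they store the copies from which this prefix is rebuilt.

### 4.1. Stack programs

Let $t$ be the time and $i=\max(0,t-\nu)$. The separator is read at $i=1$, and $w_i$ is due at time $\nu+i$. The *current packet* is the vector in $\{0,1\}^8$ of the last eight tokens, with $\#$ read as 0.

A *stack program* consists of stacks of packets, arranged in layers, and a list of guarded rules. A guard is a conjunction of $O(1)$ tests. Each test fixes $t\bmod 8$ or $i\bmod 8$, or is a linear inequality in $t$ and $i$ with integer coefficients of size $O(n)$. A rule does one of the following:

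- pops a given stack;
- pushes onto a given stack either the current packet or the top of a stack in an earlier layer;
- emits a given coordinate of the top of a given stack.

Tops are read before the step. Each step has at most one action per stack and at most one emission.

To *pour* $g$ packets is to pop them from one stack while pushing them onto one or more later stacks. This takes $g$ steps and reverses their order.

**Lemma 4.1.** *Suppose a program with $Q$ rules and $\Lambda$ layers of at most $H$ stacks copies all strings with $56\le\nu\le n$. Then some discrete network copies up to length $n$ with $\Lambda+O(1)$ layers, $H$ heads per layer, width $O(Q+\Lambda H)$, precision $O(\log n)$ and stack size $2n+2$.*

Appendix B.1 gives the proof.

### 4.2. Copying from a prepared prefix

Let $c_g$ be the current packet at time $8g$. *Block* $j\ge1$ consists of the packets $c_g$ with $2^{j-1}\le g<2^j$. It is complete at time $T_j=8(2^j-1)$. *Round* $j$ is the interval $(T_j,T_{j+1}]$. It lasts $8\cdot2^j$ steps, during which block $j+1$ arrives. Only rounds $j\le\log n$ can begin before the separator.

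A *preparation with $A$ groups* is a program that acts only while $i=0$ and has the following property. If $T_j\le\nu<T_{j+1}$, then at time $\nu$ the first $j-1$ blocks are split into at most $A$ consecutive groups. Each group lies on top of its own stack, called a *display*, with its first packet uppermost. The split and the choice of displays depend only on $j$.

**Lemma 4.2.** *Adding two stacks and $O(A\log n)$ rules turns a preparation into a program that copies all strings with $56\le\nu\le n$.*

*Proof.* Let $T_j\le\nu<T_{j+1}$. Since $T_3=56$, the displays hold $P=2^{j-1}-1\ge3$ packets. Emit their letters at $i=1,\dots,8P$, popping the display in use whenever $8\mid i$.

The first new stack records $c_g$ whenever $8g\le\nu+7$. At $i=7$ it holds all $\lceil\nu/8\rceil\le4P+3$ packets. Starting at $i=8$, pour its top $\lceil\nu/8\rceil-P$ packets onto the second new stack. The pour ends by $i=3P+10\le8P$ and leaves $c_{P+1}$ on top. Emit the remaining letters from that stack.

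The pour is active exactly when $i\ge8$ and $\nu>8(i-8+P)$. Since $\nu=t-i$, all guards have the permitted form. Each $j$ needs $O(A)$ rules. $\square$

### 4.3. A discrete archive

Fix $\rho\ge1$, and put $D=(H+1)^\rho$ and $A=\rho H$.

**Proposition 4.3.** *If $D^A>\log n$, there is a preparation with $A$ groups, $6\rho+1$ layers of at most $H$ stacks, and $O(\rho H\log n)$ rules.*

*Proof.* Write $j=\sum_{a=0}^{A-1}j_aD^a$ in base $D$. Write each $j_a$ in base $H+1$ as $(j_{a,1},\dots,j_{a,\rho})$, most significant digit first. Split the first $j$ blocks into consecutive groups $G_{A-1},\dots,G_0$, where $G_a$ has $j_aD^a$ blocks.

**Stacks.** In layer order, we use:

- recorders $\mathsf{Rec}(a,\pi)$ for $0\le a<A$ and $\pi\in\{0,1\}$, filling $2\rho$ layers;
- a stack $\mathsf{Tmp}(0)$;
- for $u=1,\dots,\rho$, a layer of archives $\mathsf{Arc}(u,1),\dots,\mathsf{Arc}(u,H)$, followed by a layer containing $\mathsf{Tmp}(u)$;
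- displays $\mathsf{Dis}(a,\pi)$, filling $2\rho$ layers.

As block $j$ arrives, it is pushed onto $\mathsf{Rec}(a,\lceil j/D^a\rceil\bmod2)$ for every $a$.

**Invariant.** After round $j$:

- **(I1)** $\mathsf{Arc}(u,h)$ contains exactly the groups $G_a$ with $j_{a,u}<h$, in input order from bottom to top.
- **(I2)** Each $G_a$ lies on top of $\mathsf{Dis}(a,j_a\bmod2)$, first packet uppermost.

Both hold for $j=0$, when all groups are empty.

**Round $j$.** Let $a$ be least with $j_a\ne0$. In $j-1$, every base-$D$ digit below position $a$ equals $D-1$, so all of its base-$(H+1)$ digits equal $H$. By (I1), no archive holds a group of index below $a$. Hence the old $G_a$ is on top of every archive that holds it.

The new $G_a$ is the old one followed by the sequence $Z$ of the last $D^a$ blocks. The lower groups become empty, and the higher groups are unchanged. Let $u$ be the last position with $j_{a,u}\ne0$. Perform four pours:

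1. Pour $Z$ from $\mathsf{Rec}(a,(j/D^a)\bmod2)$ onto $\mathsf{Tmp}(0)$.
2. Pour it from there onto every $\mathsf{Arc}(u',h)$ such that $h$ exceeds digit $u'$ of $j_a-1$. These archives now have the new $G_a$ on top.
3. Pour $G_a$ from $\mathsf{Arc}(u,j_{a,u})$ onto both $\mathsf{Tmp}(u)$ and $\mathsf{Dis}(a,j_a\bmod2)$.
4. Pour it from $\mathsf{Tmp}(u)$ onto every $\mathsf{Arc}(u',h)$ with $u'>u$. If $u=\rho$, discard it.

**Correctness.** During step 1, the arriving block $j+1$ goes to the other recorder of index $a$. So no recorder is popped while it receives a block, and $Z$ is indeed on top.

Passing from $j_a-1$ to $j_a$ keeps the digits before $u$, raises digit $u$ by one, and changes all later digits from $H$ to 0. The archive in step 3 therefore holds $G_a$ and is the only one that must lose it. The archives in step 4 are exactly those that must gain it. This restores (I1), and step 3 restores (I2).

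Each pour takes fewer than $2^j$ steps, so all four fit in the round. They occupy fixed time intervals and need $O(\rho H)$ rules, as does the recording of each block.

Finally, round $j$ changes only the display $\mathsf{Dis}(a,j_a\bmod 2)$, which (I2) for $j-1$ does not use. If the separator interrupts the round, the first $j-1$ blocks are still displayed. $\square$

### 4.4. A soft archive

One idealized stack $\mathsf{Arc}$ with fractional gates can replace all the archives. It uses two kinds of moves.

**1. Down:** From pointer $h$, pop with gate $1/4$ and then with gate $3/4$. The pointer passes through $h-1/4$ to $h-1$. Both steps act on slot $h$, which is multiplied by $3/16$. Its previous content is $\mathbf r_{t-1}$ at the first step.

**2. Up:** From pointer $h-1$, push $\mathbf v=\mathbf 0$ with gate $3/4$ and then with gate $1/4$. The pointer passes through $h-1/4$ to $h$. Again slot $h$ is multiplied by $3/16$, and no other slot changes.

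In both moves the remaining probability goes to NO-OP.

Record block $j$ on a stack $\mathsf{Rec}(j\bmod2)$. In round $j$, pour it through a temporary stack onto $\mathsf{Arc}$, using ordinary pushes. Then move down through all $2^j-1$ occupied slots, pushing each decoded packet onto $\mathsf{Dis}(j\bmod2)$, and move back up. This takes $2^j+4(2^j-1)<8\cdot2^j$ steps.

Each round multiplies a slot by $(3/16)^2>2^{-5}$. Slot $g$ therefore always holds $\theta c_g$ for some $\theta\in[n^{-5},1]$, and the packet is decoded coordinatewise by

$$\operatorname{ReLU}(n^5\mathbf r)-\operatorname{ReLU}(n^5\mathbf r-1).\tag{1}$$

Round $j$ leaves $\mathsf{Dis}((j-1)\bmod2)$ untouched. We obtain a preparation with one group, six stacks and $O(\log n)$ rules, where rules may now specify these fractional actions.

### 4.5. Theory

Recall that $E=L^2H\log(H+1)$.

#### 4.5.1. Discrete stacks

**Theorem 4.4.** *There is an absolute constant $c$ with the following property. Take a discrete network with $L$ layers, $H$ heads per layer, width $d$, precision $b$ and any stack size. Suppose that for every $\nu\le n$ it copies a uniformly random string of length $\nu$ with delay $\Delta$, with probability at least $\delta>0$. Then*

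$$\log\frac n{\Delta+1}\le\frac{2^{cE}}{\delta}\,\log(db\log n).$$

The proof is in Appendix A.

**Theorem 4.5.** *There is an absolute constant $L_0$ such that, whenever $L\ge L_0$ and $E>64\log\log n$, some discrete network with $L$ layers and $H$ heads per layer copies up to length $n$. It has width $(\log n)^{O(1)}$, precision $O(\log n)$ and stack size $2n+2$.*

*Proof.* Take $\rho=\lfloor L/7\rfloor$, which is at least $L/8$ for large $L$. Then

$$D^A=(H+1)^{\rho^2H}\ge2^{E/64}>\log n.$$

The inequality $D^A>\log n$ survives if we cap both $\rho$ and $H$ at $\lceil\log n\rceil$, so we do this. Proposition 4.3 and Lemmas 4.2 and 4.1 give a network of polylogarithmic width with $6\rho+O(1)\le L$ layers. Unused heads and layers stay idle. $\square$

**Corollary 4.6.** *Consider discrete networks that copy up to length $n$.*

1. *If width and precision are limited to a sufficiently large fixed power of $\log n$, the minimum of $LH$ is $\Theta(\sqrt{\log\log n})$.*
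2. *Under the same limit, for fixed $L\ge L_0$, the minimum of $H$ is $\Theta(\log\log n/\log\log\log n)$.*
3. *If $L$ and $H$ are fixed, then $db=n^{\Omega(1)}$, even when delay $n^{0.99}$ is allowed.*

*Proof.* In the first two cases, Theorem 4.4 gives $E=\Omega(\log\log n)$. For the first claim, use $E\le(LH)^2$, and apply Theorem 4.5 with $H=1$. For the second, the two theorems place the threshold at $H\log(H+1)=\Theta(\log\log n)$. The third is Theorem 4.4 with $E$ constant. $\square$

#### 4.5.2. Soft stacks

**Theorem 4.7.** *For every $n$, some DeltaStack network with $O(1)$ layers, one head per layer, width $O(\log n)$ and stack size $2n+2$ copies up to length $n$. It uses softmax gates, finite sharpness $\gamma=O(\log n)$ and weights of magnitude $n^{O(1)}$. It remains correct when all weights and stored numbers are rounded to a suitable $O(\log n)$-bit format.*

The proof is in Appendix B.2.

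*Remark* 4.8. The theorems have two consequences for the architecture.

- **Layers versus heads:** An extra head provides another place to display data. An extra layer also multiplies the number of replays. This is why $L$ enters $E$ quadratically.

- **Hardening the gates:** Replacing softmax actions by their argmax and sharpening the pointers cannot preserve the network of Theorem 4.7 for large $n$. By Corollary 4.6, no discrete network with constantly many layers and heads and subpolynomial width and precision solves the same task.

## 5. Discussion and Limitations

**Scope of the Lower Bound.** Theorem 4.4 requires discrete stacks, and Theorem 4.7 shows that this hypothesis cannot be dropped. The proof otherwise allows arbitrary finite-state computation between stacks. It therefore also covers normalization, short convolutions and positional encodings.

**Scope of the Constructions.** The constructions use ReLU MLPs without normalization, and their weights depend on $n$. We have not optimized constants, and we make no claim about learnability. We leave open whether one fixed set of soft weights can copy at all lengths.

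## 6. Conclusion

DeltaStack's stacks support first-in, first-out retrieval as well as nesting. With discrete actions and polylogarithmic width and precision, the longest copyable length is doubly exponential in $\Theta(L^2H\log(H+1))$ once $L\ge L_0$. With fractional actions, constantly many stacks suffice at logarithmic width and precision.

## References

Bentley, J. L. and Saxe, J. B. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1980.

Faria, G. and Candido Junior, A. Parallelizable neural Turing machines. arXiv:2602.18508, 2026.

Fischer, P. C., Meyer, A. R., and Rosenberg, A. L. Real-time simulation of multihead tape units. *J. ACM*, 1972.

Grazzi, R., et al. Unlocking state-tracking in linear RNNs through negative eigenvalues. *ICLR*, 2025.

Hood, R. and Melville, R. Real-time queue operations in pure LISP. *Inf. Process. Lett.*, 1981.

Jelassi, S., Brandfonbrener, D., Kakade, S. M., and Malach, E. Repeat after me: Transformers are better than state space models at copying. *ICML*, 2024.

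Jiang, T., Seiferas, J. I., and Vitányi, P. M. B. Two heads are better than two tapes. *J. ACM*, 1997.

Joulin, A. and Mikolov, T. Inferring algorithmic patterns with stack-augmented recurrent nets. *NeurIPS*, 2015.

Kaszás, B., Roy, S., and Murray, M. Length generalisation failure in differentiable stacks. arXiv:2612.16736, 2026.

Leong, B. L. and Seiferas, J. I. New real-time simulations of multihead tape units. *J. ACM*, 1981.

Li, M. and Vitányi, P. *An Introduction to Kolmogorov Complexity and Its Applications*. Springer, 3rd edition, 2008.

Nguyen, A. T., Momeni, S., Chaubey, A., Xiao, C., and Liu, B. Push, pop, parallelize: Stack-augmented linear attention via the delta rule. *ICML*, 2026.

Tarjan, R. Sorting using networks of queues and stacks. *J. ACM*, 1972.

# A. Proof for Theorem 4.4

The theorem is trivial if $\Delta\ge n$ or $\delta<1/n$, so assume otherwise. Put $k=LH$. All constants hidden in this appendix are absolute.

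## A.1. Preliminaries: Cascades

A *cascade* has finite-state controllers $0,\dots,L$ and banks $1,\dots,L$, each containing $H$ initially empty stacks. Step $t$ proceeds as follows.

- The state $x_t^0$ is a function of $x_{t-1}^0$ and the input token.
- For $\ell\ge1$, the state $x_t^\ell$ is a function of $x_{t-1}^\ell$, $x_t^{\ell-1}$ and the tops of bank $\ell$ before the step.
- Each stack of bank $\ell$ executes a command determined by $x_t^{\ell-1}$: push a specified symbol, pop, or do nothing.
- The output token is a function of $x_t^L$.

These functions are arbitrary. The cascade has *size* $m$ if $m\ge\max(k,\log n)$ is an integer and all states, together with one cell or blank from each stack, fit in $m$ bits.

**Lemma A.1.** *A discrete network is simulated for $3n$ steps by a cascade of size $m=O(k(d^2b+\log n))$.*

*Proof.* Controller $\ell$ stores the current output of layer $\ell$, which for $\ell=0$ is the embedding. It also stores that layer's matrices $\mathbf S$, slots $0$ and $s-1$ of its stacks, and the integer pointers of layers $\ell$ and $\ell+1$.

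The cascade stack of a head holds slots $1,\dots,\min(p_t,s-2)$. A push is forwarded to it when $1\le p_t\le s-2$, and a pop when $1\le p_{t-1}\le s-2$. Controller $\ell-1$ can decide both conditions. Every other action affects only a boundary slot. Each read is either the top of the cascade stack or a boundary slot. $\square$

The *source interval* of a set of stack cells is the smallest time interval containing their push times.

**Lemma A.2.** *If some cells are consecutive in a stack at some moment, their contents are determined by that stack's commands during their source interval.*

*Proof.* The lowest cell is pushed at the first step of the interval and is not popped during it. The highest cell is pushed at the last step, and nothing below it changes while it remains on the stack. Running the interval's commands on an empty stack therefore produces exactly these cells. $\square$

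We use conditional prefix Kolmogorov complexity $K$ through three standard facts (Li & Vitányi, 2008).

- If a fixed algorithm computes $z$ from $y$, strings $z_1,\dots,z_g$ and $e$ further bits, then $K(z\mid y)\le\sum_hK(z_h\mid y)+O(g+e+1)$.
- $K(z\mid y)\le|z|+O(\log(|z|+2))$.
- For each $y$, fewer than $2^{e+1}$ strings satisfy $K(z\mid y)\le e$.

## A.2. The Replay Lemma

Fix $w\in\{0,1\}^n$ and run the cascade on $w$. Fix an interval $B\subseteq[n]$. Let $y$ consist of the cascade's tables, $n$, the endpoints of $B$, and all letters of $w$ outside $B$. For a time interval $I\subseteq[n]$, define

$$\kappa_\ell(I)=K\big(I,\ (x_t^0,\dots,x_t^\ell)_{t\in I}\ \big|\ y\big).$$

Below, $C$ is a sufficiently large absolute integer.

**Lemma A.3.** *For every $0\le\ell\le L$ and every partition $\mathcal P$ of $[n]$ into at most $R$ intervals,*

$$\sum_{I\in\mathcal P}\kappa_\ell(I)\le(H+1)^\ell|B|+CmR(7H)^\ell .$$

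*Proof.* We induct on $\ell$. The states of controller 0 on $I$ are determined by $y$, the endpoints of $I$, the preceding state, and the letters in $I\cap B$. Thus $\kappa_0(I)\le|I\cap B|+Cm$, and summing proves the base case.

Let $\ell\ge1$, and fix a stack $\sigma$ of bank $\ell$. Call intervals $I<I'$ of $\mathcal P$ a *link* if some cell of $\sigma$ is pushed in $I$ and popped in $I'$. Let $F_\sigma(I,I')\subseteq I$ be the source interval of all such cells. They are consecutive at the start of $I'$, because the old cells popped during $I'$ form a top segment and push times increase upward.

*There are at most $2R$ links.* For each $I'$, set aside its link with the earliest $I$. This accounts for at most $R$ links. In every other link, $I'$ pops a cell older than $I$, so it removes all remaining cells pushed in $I$. This happens at most once for each $I$.

*The intervals $F_\sigma(I,I')$ are pairwise disjoint.* This is clear for different $I$. For fixed $I$, cells popped in a later interval lie lower at the end of $I$, so they were pushed earlier.

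These source intervals therefore extend to a partition of $[n]$ into at most $4R+1\le5R$ intervals.

To reconstruct controllers $0,\dots,\ell$ on $I'\in\mathcal P$, it suffices to know:

1. controllers $0,\dots,\ell-1$ on $I'$;
2. the same controllers on every $F_\sigma(I,I')$, for all stacks $\sigma$ of bank $\ell$;
3. the state of controller $\ell$ just before $I'$ and, for each $\sigma$, the highest old cell not popped during $I'$ (or a blank).

Item 1 gives the commands during $I'$. By Lemma A.2, item 2 gives all old cells popped during $I'$. Item 3 gives the only other old cells that can be seen.

Summed over $I'$, item 3 and the separators between descriptions cost $O(mR+HR)\le CmR$ bits. Apply the induction hypothesis once to $\mathcal P$ and once to the partition of each of the $H$ stacks. This gives

$$\sum_{I'\in\mathcal P}\kappa_\ell(I')\le(H+1)^\ell|B|+CmR\big((1+5H)(7H)^{\ell-1}+1\big).$$

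The last factor is at most $(7H)^\ell$. $\square$

## A.3. Marks

Set

$$\lambda=25Ckm(7H)^L,\qquad t_j=(\Delta+1)\lambda^j,\qquad N=\Big\lfloor\log_\lambda\frac n{\Delta+1}\Big\rfloor,\qquad M=8k(H+1)^L.$$

For $1\le i\le N$, let $B_i=(t_{i-1},t_i]$. Then

$$|B_i|\ge24Ckm(7H)^L\,t_{i-1}.\tag{2}$$

Write $y_i$ and $\kappa^{(i)}$ for $y$ and $\kappa_L$ with $B=B_i$. Call an interval $I$ *heavy for $i$* if $\kappa^{(i)}(I)\ge|B_i|/(4k)$.

**Lemma A.4.** *Every interval heavy for $i$ ends after $t_{i-1}$. There are at most $M$ times, called the marks of $i$, such that every interval heavy for $i$ contains one of them.*

*Proof.* The run up to $t_{i-1}$ is computable from $y_i$. An interval ending by then has $\kappa^{(i)}\le Cm$, so by (2) it is not heavy.

Suppose $R\ge1$ heavy intervals are pairwise disjoint. Extend them to a partition into at most $3R$ intervals. Lemma A.3 and (2) give

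$$\frac{R|B_i|}{4k}\le(H+1)^L|B_i|+\frac{R|B_i|}{8k},$$

so $R\le M$.

Now choose a heavy interval that ends earliest, mark its last point, discard all heavy intervals containing that point, and repeat. The chosen intervals are disjoint, so at most $M$ marks are placed. $\square$

Call $w$ *incompressible* if $K(w_{B_i}\mid y_i)\ge|B_i|/2$ for every $i$. Let $W_\sigma(i,j)$ be the source interval of the cells of stack $\sigma$ whose depth at time $t_j$ lies in $(2t_{i-1},2t_i]$. The top has depth 1, and the interval is empty if there are no such cells.

**Lemma A.5.** *Suppose $w$ is incompressible and its prefix of length $t_j$ is copied with delay $\Delta$. Then for every $i\le j$, some $W_\sigma(i,j)$ is heavy for $i$.*

*Proof.* The run on that prefix agrees with the run on $w$ up to time $t_j$. If $\#$ comes next, the letters $w_{B_i}$ are generated within $\Delta+t_i\le2t_i$ steps. These steps see only the top $2t_i$ old cells of each stack, and their inputs are $\#$ and the cascade's own outputs.

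We can therefore compute $w_{B_i}$ from those cells, the states at time $t_j$, and the number of scratch tokens. Write down the states, that number, and the top $2t_{i-1}$ cells of every stack, using $O(mt_{i-1})$ bits. Recover the other cells by Lemma A.2. If no $W_\sigma(i,j)$ were heavy, then by (2)

$$K(w_{B_i}\mid y_i)\le Cmt_{i-1}+k\cdot\frac{|B_i|}{4k}\le\frac{|B_i|}{24}+\frac{|B_i|}4<\frac{|B_i|}2,$$

a contradiction. $\square$

## A.4. Completing the Proof

**Lemma A.6.** *If $w$ is incompressible, fewer than $(2M+2)^k$ of its prefixes of lengths $t_1,\dots,t_N$ are copied with delay $\Delta$.*

*Proof.* Let $U_0$ be the set of successful indices, and suppose $|U_0|\ge(2M+2)^k$. The *span* of an index set $U$ is the time interval $(t_{\min U-1},t_{\max U}]$. We construct $U_0\supset\dots\supset U_k$ with $|U_u|\ge(2M+2)^{k-u}$, and write $i_u=\min U_u$.

Given $U_u$ with $u<k$, delete $i_u$ and every index $i$ such that $B_i$ contains a mark of $i_u$. These marks divide the remaining indices into at most $M+1$ classes, each with a span free of marks of $i_u$. Let $U_{u+1}$ be a largest class. Then

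$$|U_{u+1}|\ge\frac{|U_u|}{M+1}-1\ge(2M+2)^{k-u-1}.$$

We obtain $i_0<\dots<i_k$. Apply Lemma A.5 to each of them, with $j=i_k$. There are only $k$ stacks, so two indices $i_u<i_v$ receive the same stack $\sigma$.

The cells defining $W_\sigma(i_v,j)$ lie below those defining $W_\sigma(i_u,j)$. Hence the former interval ends before the latter begins. By Lemma A.4, the former ends after $t_{i_v-1}$. It follows that

$$W_\sigma(i_u,j)\subseteq(t_{i_v-1},t_j].$$

Both $i_v$ and $j$ belong to $U_{u+1}$, so this interval lies in the span of $U_{u+1}$ and contains no mark of $i_u$. Yet $W_\sigma(i_u,j)$ is heavy for $i_u$, contradicting Lemma A.4. $\square$

Choose $w$ uniformly. Since $|B_i|\ge24\log n$, the probability that $w$ is not incompressible is at most

$$\sum_i2^{1-|B_i|/2}\le\frac1{2n}\le\frac\delta2.$$

By hypothesis, the expected number of successful indices is at least $\delta N$. Lemma A.6 therefore gives

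$$\delta N\le(2M+2)^k+\frac{\delta N}2 .$$

Using $k\le(H+1)^L$ and $k\le E$, we have

$$(2M+2)^k\le18^k(H+1)^{2Lk}\le2^{7E}.$$

Thus $N\le2^{7E+1}/\delta$. Lemma A.1 gives $\log\lambda=O(E+\log(db\log n))$. The theorem now follows from $\log\frac n{\Delta+1}<(N+1)\log\lambda$. $\square$

# B. Construction details

## B.1. Proof for Lemma 4.1

Every computed quantity receives fresh coordinates in the residual stream. Keys and queries are the scalar 1 unless stated otherwise. A head that always takes NO-OP has $\mathbf r_t=\mathbf 0$, and we use such heads for the clocks and for short strings.

**Clocks.** Let $z_t\in\{0,1\}$ be an available signal.

- With $v_t=1$ and $\beta_t=z_t$, the state records whether a 1 has occurred. This gives the flag $[i\ge1]$.
- With $v_t=1/2$ and $\beta_t=2z_t$, the state is the parity of $\sum_{\tau\le t}z_\tau$, as in Grazzi et al. (2025). The next binary digit toggles when $z_t=1$ and all updated lower digits are zero. Three layers therefore give the sum modulo 8.
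- With $v_t=(-1)^tz_t/2$ and $\beta_t=2$, the state is $(-1)^t\sum_{\tau\le t}z_\tau$. An MLP forms $v_t$ from $z_t$ and the parity of $t$. Two ReLUs then take the absolute value of the state.

Taking $z_t=1$ and $z_t=[i\ge1]$ yields $t$, $i$ and their residues modulo 8 in $O(1)$ single-head layers.

**Reads and packets.** With $\beta_t=1$, a head outputs $\mathbf o_t=\mathbf v_t-\mathbf r_{t-1}$. Its top before the step is thus the affine function $\mathbf v_t-\mathbf o_t$ of the residual stream. A head that always pushes delays a signal by one step. Seven such layers supply the current packet.

**Rules.** For an integer $z$, we have $[z\ge1]=\operatorname{ReLU}(z)-\operatorname{ReLU}(z-1)$. A conjunction of bits takes one ReLU. So $O(1)$ MLPs of width $O(Q)$ compute all guards.

Give each program stack its own head with $\beta_t=1$. Its push and pop gates are the sums of the corresponding guards. Its value is the sum, over its push rules, of $\operatorname{ReLU}(\text{guard}+\text{source}-1)$, taken coordinatewise by the preceding MLP. The emitted bit is selected in the same way.

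**Short strings.** One further head has key dimension 55. At times $t\le55$ it stores the current letter under key $\mathbf e_t$ with $\beta_t=1$, and afterwards it uses $\beta_t=0$. Querying $\mathbf e_i$ returns $w_i$. The final MLP selects this bit when $t-i<56$, and the program's bit otherwise. The readout compares the result with $1/2$.

The run lasts at most $2n$ steps, so stack size $2n+2$ prevents overflow. All activations are half-integers of magnitude $n^{O(1)}$. $\square$

## B.2. Proof for Theorem 4.7

**Idealized network.** Extend the preparation of Section 4.4 by Lemma 4.2, with one stack per layer, and compile it as in Appendix B.1. The gates of $\mathsf{Arc}$ are now sums of guards weighted by $1/4$, $3/4$ or $1$. One extra MLP applies (1) to its read.

The resulting network has $O(1)$ layers and width $O(\log n)$. On the correct sequence $w\#w_1\cdots w_{\nu-1}$, it has the following properties:

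- weights, states and activations have magnitude $n^{O(1)}$;
- every transition matrix has operator norm at most 1;
- every pointer is within $1/4$ of a slot index;
- each $\alpha_t$ and $\beta_t$ is chosen from a constant-size list by indicator bits that are affine in the layer input.

**Finite gates.** Let $\eta$ be a power of two with $n^{-c'}/2<\eta\le n^{-c'}$, for a constant $c'$ chosen below. Replace each listed action vector $\alpha$ by the logits $\ln\max(\alpha,\eta)$, taken coordinatewise, and combine these logits linearly using the indicators. Treat $\beta_t/2$ likewise, as a two-way softmax. Take $\gamma=\lceil4\ln(1/\eta)\rceil$. Round all weights and stored numbers to multiples of $\eta$.

**Error propagation.** Write $X=n\ln(1/\eta)$. Suppose a layer's input differs from its ideal value by at most $e\ge\eta$ at all times, where $e$ is below a sufficiently small fixed inverse power of $X$.

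Its gates then have error $O(Xe)$. Its pointers have error $O(nXe)\le1/8$. The intended slot is therefore closer to the pointer than any other slot by at least $1/4$. Before rounding, $\mathbf p_t$ is within $O(\exp(-\gamma/4))=O(\eta)$ of its ideal value in $\ell_1$.

Every transition matrix and additive term thus has error $X^{O(1)}e$. In particular, the perturbed transitions have norm at most $1+1/n$. Over $2n$ steps they amplify each error by only a constant factor. Summing these errors, first for $\mathbf J$ and then for $\mathbf S$, and applying the $n^{O(1)}$-Lipschitz MLP, bounds the layer's output error by $X^{O(1)}e$.

None of these exponents depends on $c'$. After $O(1)$ layers the error is at most $X^{O(1)}\eta$. For a sufficiently large absolute $c'$, all the smallness conditions above hold and the final error is below $1/4$.

The ideal output is 0 or 1, so every prediction on the correct sequence is right. By induction on time, greedy decoding produces that sequence. Multiples of $\eta$ of magnitude $n^{O(1)}$ take $O(\log n)$ bits. $\square$
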